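# Large deviations for the single ring theorem and for isotropic matrix products

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove a large deviation principle at speed $N^2$ for the complex eigenvalues of $U_1A_1\cdots U_kA_k$, where $k$ is fixed, the $U_j$ are independent Haar unitary or Haar orthogonal matrices, and the $A_j$ are deterministic (real in the orthogonal case). We assume that the singular value distribution of each $A_j$ converges together with its $\log^+$ moment, and that $|\det A_j|^{1/N}$ has a positive limit. The rate function is a Coulomb energy plus a radial term built from the Legendre transform of the Harish-Chandra–Itzykson–Zuber free energy. Its only zero is the single ring law. It depends on the limit of the determinant, so one singular value can change it. As applications we obtain the lower tail of the spectral radius for $k=1$, and the large deviation principle for the Feinberg–Zee model with any confining polynomial potential.

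---

Isotropic matrices, whose law is invariant under left and right rotations, are the basic non-Gaussian models of non-normality. Their eigenvalues fill a single ring. This was predicted by Feinberg and Zee [2], the limit law was found by Haagerup and Larsen [3], and convergence was proved in [4, 5]. Here we compute the probability of every other macroscopic spectrum.

The question comes from Grela, Nowak and Tarnowski [1]. They describe typical spectra of additive and multiplicative matrix dynamics by Hamilton–Jacobi equations. They leave open large deviations in non-normal models, and non-Hermitian counterparts of the Harish-Chandra–Itzykson–Zuber (HCIZ) integral. We show that for isotropic products the large deviations are governed by the ordinary HCIZ free energy, which plays the part of a Hamiltonian.

Large deviation principles (LDPs) at speed $N^2$ are known for isotropic models whose eigenvalues form an explicit Coulomb gas, such as Ginibre and Haar matrices [6, 7] and truncated unitaries [8]. Conjectures on deviations of one eigenvalue in more general models appear in [9]. We know of no LDP for general prescribed singular values.

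Several ingredients of our proof come from earlier work. Over $\mathbb C$, an exact relation between singular value and eigenvalue densities is due to Kieburg and Kösters [10]. We count invariant flags as Dedieu and Shub do [11]; see [12] for real matrices. The analogy between the QR diagonal and the diagonal of a Hermitian matrix is classical [13]. Our Hermitian input is the work of Guionnet and Zeitouni [15] and of Belinschi, Guionnet and Huang [16]. The main new steps are a comparison that replaces the exact complex formulas over $\mathbb R$ (Lemma 5), and the treatment of exponentially small singular values (Proposition 3).

*Setting.* For $\beta=1$ all matrices are real and $K=O(N)$. For $\beta=2$ they are complex and $K=U(N)$. Put $\omega_N=\beta N^2/2$ and
$$X=U_1A_1U_2A_2\cdots U_kA_k ,$$
with $k$ fixed and $U_j$ independent and Haar distributed on $K$. Let $L(X)$ be the empirical eigenvalue distribution. It belongs to the space $\mathcal P_\beta$ of probability measures on $\mathbb C$, symmetric under conjugation if $\beta=1$, with the weak topology. Write $\Sigma(\mu)=\iint\log|z-z'|\,d\mu(z)\,d\mu(z')$. Our assumption is the following.

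**(H)** For each $j$, the empirical singular value distribution $\sigma_{j,N}$ of $A_j$ converges weakly to some $\sigma_j$, and
$$\int\log^+\! s\,d\sigma_{j,N}\to\int\log^+\! s\,d\sigma_j<\infty,\qquad \frac1N\log|\det A_j|\to\ell_j\in\mathbb R .$$

The condition on $\log^+$ is automatic for bounded $A_j$. No regularity of $\sigma_j$ is required.

We identify a vector in $\mathbb R^N$ with a step function on $(0,1)$. The symbols $L^p$, $\|\cdot\|_p$ and $\int f$ refer to this interval, and $f^\uparrow$ is the nondecreasing rearrangement of $f$. Let $b_j$ be the quantile function of $\log s$ under $\sigma_j$, and $x_\mu$ that of $\log|z|$ under $\mu$. By Fatou's lemma, $b_j\in L^1$ and $m_j:=\int b_j\ge\ell_j$. Put $\ell=\sum\ell_j$ and $m=\sum m_j$.

For $\theta\in L^\infty$ and $b\in L^1$, the HCIZ free energy is
$$\mathcal I(\theta,b)=\lim_{N\to\infty}\frac1{\omega_N}\log\int_K e^{\frac{\beta N}2\operatorname{Tr}\Theta V^*BV}\,dV ,$$
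where $\Theta$ and $B$ are diagonal and list the averages of $\theta$ and $b$ over the $N$ cells. Its existence is recalled in Sec. I. Define
$$\mathcal H(\theta)=\sum_{j=1}^k\mathcal I(\theta,b_j),\qquad S(y)=\sup_{\theta\in L^\infty}\Big\{\int\theta y-\mathcal H(\theta)\Big\}. \tag{1}$$
For a nondecreasing $x\in L^1$ with $\int x\ge\ell$, let
$$S_\ell(x)=\inf\{S(y):\ y\in L^1\text{ nondecreasing},\ y\ge x\}, \tag{2}$$
and let $S_\ell(x)=\infty$ for all other $x$. Finally, set
$$C=\frac12\sum_{j=1}^k\iint\log\frac{s^2-s'^2}{\log s^2-\log s'^2}\,d\sigma_j(s)\,d\sigma_j(s') ,$$
with the integrand extended to the diagonal by continuity.

**Theorem 1.** *Assume (H), with $\beta=1$ or $2$. Then $L(X)$ satisfies the LDP in $\mathcal P_\beta$ with speed $\omega_N$ and good rate function*
$$I(\mu)=C-\Sigma(\mu)+S_\ell(x_\mu), \tag{3}$$
*understood as $+\infty$ when $S_\ell(x_\mu)=\infty$. The only zero of $I$ is the rotation invariant measure whose radial quantile function is $r_1(t)\cdots r_k(t)$, where*
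$$\int\frac{s^2\,d\sigma_j(s)}{t\,r_j(t)^2+(1-t)s^2}=1,\qquad 0<t<1 . \tag{4}$$

Equation (4) is the Haagerup–Larsen law. So under (H), $L(X)$ leaves any given neighbourhood of the single ring law with probability at most $e^{-cN^2}$ for large $N$. When $\ell=m$, for example when all $A_j^{\pm1}$ are bounded, the radial term in (3) is simply $S(x_\mu)$.

The simplest example shows the role of $\ell$. Take $k=1$ and $A_1=\operatorname{diag}(e^{N\ell},1,\dots,1)$ with $\ell\le0$. Then $I(\mu)=-\Sigma(\mu)$ for measures on the closed unit disc with $\int\log|z|\,d\mu\ge\ell$, and $I=\infty$ otherwise. For $\ell=0$ the spectrum is confined to the circle. For $\ell<0$, one small singular value lets all the eigenvalues move inside.

If all $b_j$ equal $b$, then (1) is Hopf's formula for the equation $\partial_kS+\mathcal I(\delta S/\delta y,b)=0$. Table I records this reading, which the proofs do not use.

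**Table I.** The mechanical dictionary.

| mechanics | typical spectra [1] | large deviations |
|---|---|---|
| time | diffusion time | number of factors $k$ |
| coordinate | spectral variable | radial profile $y$ |
| momentum | Green's function | HCIZ source $\theta$ |
| Hamiltonian | integrated R-transform | free energy $\mathcal I(\theta,b)$ |
| principal function | electrostatic potential | radial rate $S$ |

## I. ADDITIVE MATRIX DYNAMICS

Let $b_{j,N}$ be the nondecreasing vector of logarithms of the singular values of $A_j$, and let $B_j=\operatorname{diag}(b_{j,N})$. We first study the exchangeable random vector
$$\xi=\text{the diagonal of }\ V_1^*B_1V_1+\dots+V_k^*B_kV_k ,$$
with $V_j$ independent and Haar distributed. Section II reduces the eigenvalues of $X$ to $\xi$.

### A. Preliminaries

*Majorization.* Write $u\prec v$ if $v$ majorizes $u$, and put $\bar b_N=\sum_jb_{j,N}$. By Schur's inequalities, $\xi\prec\bar b_N$. Under (H), vectors $u_N\prec\bar b_N$ are bounded in $L^1$, and their positive parts are uniformly integrable. If in addition $u_N^\uparrow\to x$ in measure, then
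$$x\in L^1,\qquad \int x\ge\ell,\qquad \frac1{N^2}\sum_{a,b}\max(u_{N,a},u_{N,b})\to\int_0^12t\,x(t)\,dt . \tag{5}$$
The first two claims follow from Fatou's lemma. For the third, the pairs with both entries below $-M$ contribute at most $\|u_N\|_1^2/M$ in absolute value, so the summand is uniformly integrable. We metrize convergence in measure by $\operatorname{dist}(f,g)=\int\min(|f-g|,1)$.

*Quoted results.* For $B=\operatorname{diag}(b_N)$ and $V$ Haar, let $\xi(B)$ be the diagonal of $V^*BV$. Suppose that the $b_N$ are uniformly bounded and converge to $b$ in $L^1$. For $\beta=1,2$:

- **(GZ)** [15] For $\theta\in L^\infty$, the quantity $\omega_N^{-1}\log\mathbb E\exp(\omega_N\int\theta\,\xi(B))$ converges. Its limit $\mathcal I(\theta,b)$ depends only on the distributions of $\theta$ and $b$, and not on $\beta$.
- **(BGH)** [16, Theorem 1.1] The vector $\xi(B)^\uparrow$ satisfies the LDP in $L^1$ with speed $\omega_N$. On nondecreasing $y$ the rate is $S^b(y)=\sup_\theta\{\int\theta y-\mathcal I(\theta,b)\}$.

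In [16] the result is stated for empirical measures, with a supremum over quantile functions $\theta$. This is equivalent, by boundedness of $b_N$ and the rearrangement inequality. For compactly supported distributions of finite logarithmic energy, $\mathcal I$ is given by Matytsin's hydrodynamic action [14, 17], as discussed in [1].

*Unbounded $b$.* The matrix $(|V_{ia}|^2)$ is doubly stochastic, so for the same $V$,
$$\|\xi(B)-\xi(B')\|_1\le\|b_N-b_N'\|_1 . \tag{6}$$
By truncation, (GZ) therefore holds whenever $b_N\to b$ in $L^1$. Together with the inequalities of Jensen and Schur, this gives
$$|\mathcal I(\theta,b)-\mathcal I(\theta,b')|\le\|\theta\|_\infty\|b-b'\|_1,\qquad \int\theta\int b\le\mathcal I(\theta,b)\le\int\theta^\uparrow b^\uparrow . \tag{7}$$

The functions $S$ and $S^b$ are nonnegative, convex and lower semicontinuous on $L^1$. They depend only on $y^\uparrow$, because $y=y^\uparrow\circ\phi$ for a measure preserving map $\phi$. By (7), $S$ vanishes at the constant function $m$, and $S(y)<\infty$ forces $y\prec\sum_jb_j$, in particular $\int y=m$. The nondecreasing $y\prec\sum_j b_j$ form a compact subset of $L^1$. Hence the infimum (2) is attained when it is finite.

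### B. Deviations of the diagonal

**Proposition 2.** *Suppose that $b_{j,N}\to b_j$ in $L^1$ for every $j$.*

*(a) The vector $\xi^\uparrow$ stays in a compact subset of $L^1$ and satisfies the large deviation upper bound with rate $S$.*

*(b) For all $y\in L^1$ and $\delta>0$, $\ \liminf\omega_N^{-1}\log\mathbb P(\|\xi-y\|_1<\delta)\ge-S(y)$.*

*Proof.* (a) The functions $\xi^\uparrow$ are monotone and uniformly integrable, which gives compactness. By exchangeability and independence,
$$\mathbb E\,e^{\omega_N\int\theta\xi^\uparrow}\le N!\;\mathbb E\,e^{\omega_N\int\theta\xi}=e^{\omega_N(\mathcal H(\theta)+o(1))}.$$
Chebyshev's inequality and a finite cover give the upper bound.

(b) Let $b_j^M$ and $B_j^M$ be the truncations to $[-M,M]$, and put $\delta_M=\sum_j\|b_j-b_j^M\|_1$. The function $\mathcal I(\cdot,b_j^M)$ is convex and Lipschitz for the $L^1$ norm. It thus has a subgradient in $L^\infty$ at every point, so it is the Legendre transform of $S^{b_j^M}$.

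Consider the convex function
$$\Gamma(y)=\inf\Big\{\sum_jS^{b_j^M}(y_j):\ \Big\|\sum_jy_j-y\Big\|_1\le\delta_M\Big\}.$$
Its Legendre transform is $\sum_j\mathcal I(\theta,b_j^M)+\delta_M\|\theta\|_\infty$, which is at least $\mathcal H(\theta)$ by (7). By the Fenchel–Moreau theorem, the lower semicontinuous envelope of $\Gamma$ is at most $S$. So for every $\epsilon>0$ there are $y_j\in L^1$ with
$$\Big\|\sum_jy_j-y\Big\|_1\le\delta_M+\epsilon,\qquad \sum_jS^{b_j^M}(y_j)\le S(y)+\epsilon .$$

If $\|\xi(B_j^M)^\uparrow-y_j^\uparrow\|_1<\epsilon$ and $N$ is large, some permutation of $\xi(B_j^M)$ is within $2\epsilon$ of $y_j$. By (BGH) and exchangeability,
$$\mathbb P\big(\|\xi(B_j^M)-y_j\|_1<2\epsilon\big)\ge\exp\big(-\omega_N(S^{b_j^M}(y_j)+o(1))\big).$$
These $k$ events are independent. On their intersection, (6) gives $\|\xi-y\|_1\le2\delta_M+(2k+1)\epsilon+o(1)$. Now take $M$ large and $\epsilon$ small. ∎

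### C. Very small singular values

When $\ell<m$, a vanishing fraction of the singular values carries a finite part of $N^{-1}\log|\det X|$. We show that this part can be distributed over the diagonal in any way, at no cost.

**Proposition 3.** *Assume (H). For every nondecreasing $x:(0,1)\to\mathbb R$,*
$$\lim_{\delta\to0}\limsup_{N\to\infty}\frac1{\omega_N}\log\mathbb P\big(\operatorname{dist}(\xi^\uparrow,x)<\delta\big)=-S_\ell(x),$$
*and the same holds with $\liminf$.*

*Proof.* Choose $M_N\to\infty$ so slowly that $\max(b_{j,N},-M_N)\to b_j$ in $L^1$. Write $B_j=B_j'+B_j''$ with $B_j'=\max(B_j,-M_N)$. Then $B_j''\le0$ has rank $o(N)$, and $N^{-1}\operatorname{Tr}B_j''\to-c_j$, where $c_j=m_j-\ell_j$. Accordingly $\xi=\xi'+\sum_j\xi_j''$, and Proposition 2 applies to $\xi'$.

*Upper bound.* Unless $x\in L^1$ and $\int x\ge\ell$, the event is empty for small $\delta$ and large $N$, by (5). Since $\xi\le\xi'$, on the event $(\xi')^\uparrow$ lies in the closed set of nondecreasing $y$ with $\int\min((x-y)^+,1)\le\delta$. These sets decrease to $\{y\ge x\}$. Proposition 2(a), compactness and lower semicontinuity give the bound.

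*Lower bound.* Let $S_\ell(x)<\infty$ and let $y$ attain (2). Lowering $x$ by a constant on a short interval $(0,\gamma)$ moves it by at most $\gamma$ in $\operatorname{dist}$. So we may assume $\int x=\ell$. Then $f=y-x\ge0$ has integral $c=\sum c_j$. If $c_j=0$, then $\|\xi_j''\|_1\to0$ and there is nothing to arrange.

Fix $j$ with $c_j>0$, and fix $\gamma\in(0,1)$. For large $N$, choose vectors $f_N\ge0$, bounded uniformly in $N$, with sum $-\operatorname{Tr}B_j''$ and $\|f_N-(c_j/c)f\|_1\le\gamma$. Let $q=o(N)$ be the rank of $B_j''$. The $q$ nonzero entries of $-B_j''$ have an average tending to infinity, so the diagonal of $-B_j''$ majorizes $f_N$ for large $N$.

The vector $\xi_j''$ depends only on a frame $W$ formed by $q$ rows of $V_j$. By the Schur–Horn theorem, $\xi_j''=-f_N$ for some frame $W_*$. If $\|W-W_*\|_{\rm op}\le\gamma$, then $\|\xi_j''+f_N\|_1\le2\gamma(c_j+o(1))$. The space of frames is homogeneous and is covered by $(3/\gamma)^{\beta qN}$ balls of radius $\gamma$. So this event has probability $e^{-o(N^2)}$.

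It remains to decouple $W$ from $\xi'$. Take a Haar matrix $\tilde V_j$ independent of $W$, with corresponding frame $\tilde W$. Choose $\Omega\in K$, a measurable function of $(\tilde W,W)$, such that $\tilde W\Omega=W$ and $\operatorname{rank}(\Omega-1)\le2q$. Then $V_j=\tilde V_j\Omega$ is Haar and has frame $W$. The matrix $V_j^*B_j'V_j-\tilde V_j^*B_j'\tilde V_j$ has rank at most $4q$. Its trace norm is therefore at most twice the sum of the $4q$ largest entries of $|B_j'|$, which is $o(N)$ by uniform integrability.

Thus, up to $o(1)$ in $L^1$, $\xi'$ equals a copy of itself that is independent of all the frames. By Proposition 2(b), with probability at least $e^{-\omega_N(S(y)+o(1))}$ we have $\|\xi-(y-f)\|_1=O(\gamma)$. Since $y-f=x$ and rearrangement contracts $L^1$, the bound follows. ∎

## II. MULTIPLICATIVE MATRIX DYNAMICS

Write $X=U_1A$ with $A=A_1U_2\cdots U_kA_k$. Let $V$ be an independent Haar matrix. Factor $AV=QR$, with $Q\in K$ and $R$ upper triangular with positive diagonal, and put $\eta_a=\log R_{aa}$. We pass from the eigenvalues of $X$ to $\eta$, and then from $\eta$ to $\xi$.

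### A. Counting invariant flags

Divide $\{1,\dots,N\}$ into consecutive blocks. For $\beta=2$ they have size one. For $\beta=1$ they have size two, except for a last block of size one when $N$ is odd. Write $a\lhd b$ if $a$ lies in an earlier block than $b$.

Let $K_0\subset K$ be the block diagonal subgroup, and let $G=\bigoplus G_i$ be an independent Haar element of $K_0$. Put $T=GR$. Its diagonal blocks are $G_iR_i$, where $R_i$ are those of $R$. List the eigenvalues $z_1,\dots,z_N$ of $T$ block by block.

**Lemma 4.** *Let $n(X)$ be the number of $X$-invariant flags of this block type. Almost surely $1\le n(X)\le N!$, and $n(X)=N!$ if $\beta=2$. For measurable $F\ge0$,*
$$\mathbb E\big[n(X)F(L(X))\big]=\mathbb E\Big[F(L(T))\prod_{a\lhd b}|1-z_b/z_a|^\beta\Big]. \tag{8}$$

*Proof.* Condition on $A$. Give $K$ a bi-invariant metric, and give the flag manifold $K/K_0$ the quotient metric. Let $\mathcal Z$ be the set of pairs $(U,\mathcal F)$ with $UA\mathcal F=\mathcal F$. Over the flag represented by $V$, its fibre is $\{VGQ^*:G\in K_0\}$, and there $V^*UAV=GR$.

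For fixed $\mathcal F$, the map $U\mapsto UA\mathcal F$ is a Riemannian submersion. So $\mathcal Z$ is a compact manifold. Along $\mathcal Z$ the horizontal part of $\dot U$ projects to $(1-\mathcal D)\dot{\mathcal F}$, where $\mathcal D$ is the derivative of $UA$ at its fixed flag. The volume of $K$ therefore pulls back to $|\det_{\mathbb R}(1-\mathcal D)|$ times the product of the base and fibre volumes.

The map $\mathcal D$ is conjugation by $T$ on matrices modulo block upper triangular ones. Its eigenvalues are $z_b/z_a$ for $a\lhd b$. Since $\operatorname{vol}K=\operatorname{vol}(K/K_0)\operatorname{vol}K_0$, the area formula for $\mathcal Z\to K$ gives (8).

The real or complex Schur form shows that $n\ge1$. By Sard's theorem, almost surely $\det(1-\mathcal D)\ne0$ at every invariant flag. Different blocks then have disjoint spectra, so the flag is determined by an ordering of the eigenvalues. For $\beta=2$ every ordering occurs. ∎

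The matrices $X$, $R$ and $T$ have the same singular values. By the inequalities of Weyl and Horn, the log-moduli of their eigenvalues are majorized by $\bar b_N$. Choosing $G$ so that each $G_iR_i$ is positive definite shows the same for the logarithms of the singular values of the blocks. For $\beta=1$, denote the singular values of a $2\times2$ block $R_i$ by $\alpha_i\ge\alpha_i'$. Under (H) we obtain the deterministic bounds
$$\sum_a|\eta_a|=O(N),\qquad \prod_i\alpha_i/\alpha_i'\le e^{O(N)} . \tag{9}$$

### B. Comparison with the additive model

Put $\rho_a=N-a$ and $\langle\rho,\eta\rangle=\sum_a\rho_a\eta_a$. Let
$$g(w,w')=\log\frac{e^w-e^{w'}}{w-w'},\qquad \log Z=\frac\beta2\sum_j\sum_{a<a'}g\big(2b_{j,N}(a),2b_{j,N}(a')\big).$$
Since $g=\max(w,w')+O(\log(2+|w-w'|))$, the argument for (5) gives $\omega_N^{-1}\log Z\to C$ under (H).

**Lemma 5.** *For all invertible $A_j$ and all measurable $F\ge0$,*
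$$e^{-\varepsilon}\,\mathbb EF(\xi)\le Z\,\mathbb E\big[e^{-\beta\langle\rho,\eta\rangle}F(\eta)\big]\le e^{\varepsilon}\,\mathbb EF(\xi),\qquad \varepsilon=(2-\beta)N\sum_j\|b_{j,N}\|_1 .$$

*Proof.* Factor $A_kV=Q_kR^{(k)}$. Then $U_kQ_k$ is Haar and independent of $R^{(k)}$, so we can repeat the step with $A_{k-1}$. This gives $R=R^{(1)}\cdots R^{(k)}$ with independent factors. Both $\eta$ and $\xi$ are therefore sums of $k$ independent vectors, and it suffices to treat $k=1$. By continuity we may assume that the singular values are distinct.

For an invariant self-adjoint matrix, the spectra $y^n$ of the leading $n\times n$ corners form a Markov chain in decreasing $n$. Its transition density on interlacing configurations is [18]
$$c_{n,\beta}\,\Delta(y^n)\,\Delta(y^{n+1})^{1-\beta}\prod_{i,i'}|y_i^n-y_{i'}^{n+1}|^{\beta/2-1}, \tag{10}$$
where $\Delta$ is the absolute Vandermonde determinant.

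We compare two laws for an interlacing array $(w^n)$ with top row $w^N=2b_{1,N}$. Under the first, $e^{w^n}$ are the corner spectra of $V^*A_1^*A_1V$. Under the second, $w^n$ are the corner spectra of $2V^*B_1V$. The row sum $t_n=\sum_iw_i^n$ equals $2(\eta_1+\dots+\eta_n)$ in the first case and $2(\xi_1+\dots+\xi_n)$ in the second.

Put $D_n=\sum_{i<i'}g(w_i^n,w_{i'}^n)$. By (10), the logarithm of the ratio of the two transition densities is
$$t_n+D_n+(1-\beta)D_{n+1}+\Big(\frac\beta2-1\Big)\sum_{i,i'}g(w_i^n,w_{i'}^{n+1}). \tag{11}$$
Write $g(w,w')=\frac12(w+w')+h(w-w')$, where $h(u)=\log\frac{\sinh(u/2)}{u/2}$. Let
$$\tau_n=\sum_i\delta_{w_i^{n+1}}-\sum_i\delta_{w_i^n},\qquad J_n=\iint h(w-w')\,d\tau_n(w)\,d\tau_n(w').$$
The signed measure $\tau_n$ has mass one, and $g(w,w)=w$. Expanding $\iint g\,d\tau_n\,d\tau_n$ shows that the double sum in (11) equals $D_n+D_{n+1}+t_n-J_n/2$. Hence (11) equals
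$$\frac\beta2\,(t_n+D_n-D_{n+1})+\frac{2-\beta}4\,J_n .$$
Summed over $n<N$, the first term gives $\beta\langle\rho,\eta\rangle-\log Z$.

To bound $J_n$, let $\Phi$ be the distribution function of $\tau_n-\delta_0$. By interlacing, $\Phi$ takes values in $\{0,1\}$ on the negative half-line and in $\{-1,0\}$ on the positive one. Therefore
$$\int_{\mathbb R}|\Phi|=\sum_i|w_i^{n+1}|-\sum_i|w_i^n| .$$
The function $h$ is even and convex, with $h(0)=0$, $|h'|\le\frac12$ and $\int_{\mathbb R}h''=1$. Integration by parts gives
$$J_n=-2\int_{\mathbb R}h'\Phi-\iint h''(w-w')\Phi(w)\Phi(w')\,dw\,dw' ,$$
so $|J_n|\le2\int_{\mathbb R}|\Phi|$. These bounds telescope, and $\sum_n|J_n|\le2\sum_i|w_i^N|=4N\|b_{1,N}\|_1$. ∎

For $\beta=2$, averaging $\prod_{a<b}|z_a-z_b|^2$ over the phases gives $\sum_{\pi}e^{2\langle\rho,\pi\eta\rangle}$, a sum over permutations. Lemmas 4 and 5 then recover a known Kostlan-type identity (compare [10, 11]): the unordered eigenvalue moduli of $X$ have the law of the unordered $R_{aa}$.

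### C. Proof of the large deviation principle

Define a finite measure by
$$d\mathbb Q=Z\prod_{a\lhd b}|z_a|^{-\beta}\,d\mathbb P .$$
The weight depends only on the numbers $\det R_i$, so $G$ remains Haar and independent under $\mathbb Q$. By (9), the weight equals $Ze^{-\beta\langle\rho,\eta\rangle+O(N)}$. By Lemma 5, the distribution of $\eta$ under $\mathbb Q$ lies within factors $e^{\pm O(N)}$ of the law of $\xi$. By Lemma 4, for every Borel set $E$,
$$\mathbb P(L(X)\in E)=e^{-\omega_N(C+o(1))}\int\mathbf 1\{L(T)\in E\}\prod_{a\lhd b}|z_a-z_b|^\beta\,d\mathbb Q . \tag{12}$$

By majorization, $L(X)$ and $L(T)$ lie in a fixed compact set $\mathcal K\subset\mathcal P_\beta$ on which $\int\big|\log|z|\big|\,d\mu$ is bounded and $\log^+|z|$ is uniformly integrable. It therefore suffices to prove matching bounds for small balls $B(\mu,\delta)$ [22, Theorem 4.1.11]. This also shows that $I$ is a good rate function.

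*Upper bound.* We may assume $\mu\in\mathcal K$. Let $\Sigma_\epsilon$ be the energy with kernel $\log\max(|z-z'|,\epsilon)$. It is continuous on $\mathcal K$ and decreases to $\Sigma$ as $\epsilon\downarrow0$. The product in (12) is at most $\exp(\omega_N\Sigma_\epsilon(L(T))+O_\epsilon(N))$. By Proposition 3, it remains to show that for every $\gamma\in(0,1)$ and all small $\delta$,
$$\mathbb Q\big(L(T)\in B(\mu,\delta)\big)\le e^{O_\gamma(N)}\,\mathbb Q\big(\operatorname{dist}(\eta^\uparrow,x_\mu)<2\gamma\big). \tag{13}$$
On the event on the left, the ordered vector $(\log|z_a|)$ is within $\gamma$ of $x_\mu$ in $\operatorname{dist}$. For $\beta=2$ this vector is $\eta^\uparrow$, and (13) follows.

For $\beta=1$, replace $V$ by $VG'$, with $G'$ an independent Haar element of $K_0$. This preserves the law of $V$ and the value of the weight. In a $2\times2$ block, the new first diagonal entry is
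$$(\alpha_i^2\cos^2\phi+\alpha_i'^2\sin^2\phi)^{1/2},$$
with $\phi$ uniform. It ranges over $[\alpha_i',\alpha_i]$, which contains the moduli of both eigenvalues of $G_iR_i$. Its logarithm is $(\alpha_i/\alpha_i')$-Lipschitz in $\phi$, and the product of the two diagonal entries stays equal to $\det R_i$.

So with conditional probability at least $\gamma\alpha_i'/(\pi\alpha_i)$, both new values $\eta_a$ in this block are within $\gamma$ of the old $\log|z_a|$. The blocks are conditionally independent, and (9) gives (13).

*Lower bound.* Let $I(\mu)<\infty$. Split the kernel as
$$\log|z-z'|=\max(\log|z|,\log|z'|)+\kappa(z,z').$$
If $\phi$ is the angle between $z$ and $z'$, then
$$\log|\sin(\phi/2)|\le\kappa(z,z')\le\log2 . \tag{14}$$

Averaging $\mu$ over rotations against a narrow Poisson kernel moves it arbitrarily little. It preserves $x_\mu$ and conjugation symmetry, and by concavity it does not decrease $\Sigma$. We may thus assume that, given $|z|=r$, the angle has a density $p(r,\cdot)$ bounded uniformly in $r$. By Lusin's theorem, (14) and dominated convergence, we may also take $p$ continuous. For $\beta=1$ it is even in the angle.

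Let $\mathcal E_N$ be the event that $\eta$ is nondecreasing and $\operatorname{dist}(\eta,x_\mu)<\delta_N$. By Proposition 3 and the exchangeability of $\xi$, we can choose $\delta_N\to0$ so that
$$\mathbb Q(\mathcal E_N)\ge e^{-\omega_N(S_\ell(x_\mu)+o(1))}. \tag{15}$$

Fix $R$ in this event, and draw trial eigenvalues independently in the blocks as follows.

- For $\beta=2$, take modulus $e^{\eta_a}$ and an angle with density $p(e^{\eta_a},\cdot)$.
- For $\beta=1$, take $\sqrt{\det R_i}\,e^{\pm \mathrm i\vartheta_i}$, where $\vartheta_i\in(0,\pi)$ has density $2p(\sqrt{\det R_i},\cdot)$. A last block of size one keeps its true law.

Since $\eta$ is monotone, averaging neighbouring entries does not change its limiting distribution. The trial empirical measure therefore tends to $\mu$ in probability. By (14), the variables $\kappa(z_a,z_b)$ with $a\lhd b$ have uniformly bounded second moments. Truncating $\kappa$, and using (5) for the radial part, we get in probability
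$$\frac2{N^2}\sum_{a\lhd b}\log|z_a-z_b|\to\Sigma(\mu). \tag{16}$$
Both limits hold along every sequence $R\in\mathcal E_N$, so they are uniform on $\mathcal E_N$.

We now compare the trial law with the true conditional law given $R$. For $\beta=2$ the true angles are uniform, so the true density is at least $e^{-O(N)}$ times the trial density.

For $\beta=1$, we have $\det G_i=1$ with probability $\frac12$, and then $\operatorname{Tr}G_iR_i=(\alpha_i+\alpha_i')\cos\phi$ with $\phi$ uniform. Equating this with $2\sqrt{\alpha_i\alpha_i'}\cos\vartheta_i$ shows that the true density of $\vartheta_i$ is at least
$$\frac1{2\pi}\sqrt{\alpha_i'/\alpha_i}\,\sin\vartheta_i .$$
By Markov's inequality, $\prod_i\sin\vartheta_i\ge e^{-O(N)}$ with trial probability at least $\frac12$. On that event, (9) gives the same comparison of densities as for $\beta=2$.

So for any $\delta>0$, with true conditional probability at least $e^{-O(N)}$, we have $L(T)\in B(\mu,\delta)$ and the left side of (16) exceeds $\Sigma(\mu)-\delta$. Inserting this and (15) into (12) proves the lower bound. ∎

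### D. The zero of the rate function

The good rate function $I$ has a zero $\mu$. Let $\bar\mu$ be its rotational average. Since $\Sigma$ is strictly concave and $I(\bar\mu)\ge0$, we have $\mu=\bar\mu$. Hence $\Sigma(\mu)=\int2t\,x_\mu$. If $y$ attains (2), then
$$0=I(\mu)=\Big[C-\int2t\,y+S(y)\Big]+\int2t\,(y-x_\mu).$$
The bracket is a value of the rate function for the data $\ell_j=m_j$, so it is nonnegative. Thus $y=x_\mu$ and the bracket vanishes.

This conclusion involves only the $\sigma_j$, so we may now choose the matrices with $b_{j,N}\to b_j$ in $L^1$. Proposition 2(b) and Lemma 5 then give, for every $\delta>0$,
$$\mathbb P\big(\|\eta-y(1-\cdot)\|_1<\delta\big)\ge e^{-o(N^2)} . \tag{17}$$

We show that the partial sums of $\eta$ concentrate at speed $N^2$. Take one factor, with singular values $s_i$, and let $n=\lfloor\tau N\rfloor$ with $0<\tau<1$. By the Cauchy–Binet formula,
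$$Y:=2(\eta_1+\dots+\eta_n)=\log\sum_{|J|=n}|\det V_{J,[n]}|^2\prod_{i\in J}s_i^2 ,$$
where the weights $|\det V_{J,[n]}|^2$ sum to one.

Suppose first that the $\log s_i$ are uniformly bounded. Then $Y$ is $O(\sqrt N)$-Lipschitz in $V$ for the Hilbert–Schmidt norm, and it depends on fewer than $N$ columns. Concentration on $SO(N)$ and $SU(N)$ [20, Theorem 4.4.27] gives $\mathbb P(|Y-\mathbb EY|>u)\le2e^{-cu^2}$. Consequently
$$\mathbb EY=\log\mathbb Ee^Y+O(1)=\log\Big[e_n(s_1^2,\dots,s_N^2)\Big/\binom Nn\Big]+O(1),$$
with $e_n$ the elementary symmetric polynomial.

For $q>0$, the ratio $q^ne_n/\prod_i(1+qs_i^2)$ is the probability that a sum of independent Bernoulli variables equals $n$. When $q$ makes the mean equal to $n$, this value is a mode, so the probability is at least $1/(N+1)$. Thus $Y/N$ concentrates at speed $N^2$ around
$$\Lambda(\tau,b)=\min_{q>0}\Big\{\int\log(1+qe^{2b})-\tau\log q\Big\}+\tau\log\tau+(1-\tau)\log(1-\tau).$$
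Both $Y/N$ and $\Lambda$ are $2$-Lipschitz in the log singular values for the $L^1$ norm, so truncation removes the boundedness assumption.

Summing over the factors and comparing with (17) gives $2\int_{1-\tau}^1y=\sum_j\Lambda(\tau,b_j)$. Differentiating in $\tau$, we find
$$e^{2y(1-\tau)}=\prod_j\frac{\tau}{(1-\tau)q_j},\qquad\text{where}\quad \int\frac{q_js^2}{1+q_js^2}\,d\sigma_j=\tau .$$
With $t=1-\tau$ this is (4), which is also Newman's formula for Lyapunov exponents [19]. The proof of Theorem 1 is complete. ∎

## III. EXAMPLES

In this section $k=1$. We drop the index $j$, and write $I_{\sigma,\ell}$ for (3) when the data matter.

### A. The spectral radius

Let $\Psi(r)$ be the minimum of $I$ over measures supported in $|z|\le r$. A minimizer can be taken rotation invariant, so $\Psi$ does not depend on $\beta$. The outer radius of the ring is $r_+=(\int s^2d\sigma)^{1/2}$.

**Theorem 6.** *Assume (H) with $k=1$.*

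*(a) For $r>e^\ell$, the spectral radius of $X$ is at most $r$ with probability $e^{-\omega_N(\Psi(r)+o(1))}$. Here $\Psi(r)$ is finite, and it is positive exactly when $r<r_+$.*

*(b) For $e^\ell\le r\le e^m$, $\ \Psi(r)=C-\log r$. In particular,*
$$\Psi(e^m)=\frac12\iint\log\frac{\sinh\log(s/s')}{\log(s/s')}\,d\sigma(s)\,d\sigma(s').$$

*(c) If $\sup_N\|A\|_{\rm op}<\infty$ and $v=\int s^4d\sigma-r_+^4>0$, then as $r\uparrow r_+$,*
$$\Psi(r)\sim\frac{r_+^2}{6v^2}\,(r_+^2-r^2)^3 .$$

Part (b) gives the cost of collapsing the ring to a circle. Part (c) is a third-order transition, of the kind known for planar Coulomb gases [21].

*Proof.* (b) On the disc, $\Sigma\le\log r$, and always $S_\ell\ge0$. The uniform measure on its boundary gives equality in both, with $y\equiv m$.

(a) The upper bound and the positivity claim follow from Theorem 1. For radial measures, the rate $C-\int2t\,x+S_\ell(x)$ is convex in $x$. So $\Psi$ is convex in $\log r$. It is finite by (b) and monotonicity, hence continuous on $(e^\ell,\infty)$.

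For the lower bound, take $e^\ell<r'<r$ and a measure $\mu$ of finite rate supported in $|z|\le r'$. It suffices to add the condition $\max_a\eta_a\le\log r$ to the event in (15), because the trial eigenvalues then lie in the disc of radius $r$. As before, it is enough to do this for $\xi$.

On the event $\operatorname{dist}(\xi^\uparrow,x_\mu)<\delta_N$, uniform integrability gives $\sum_a(\xi_a-\log r')^+=o(N)$, and the mean of $\xi$ is below $\log r'$. If a diagonal entry of $V^*BV$ exceeds $\log r'$, another lies below it. A rotation in their plane moves both towards $\log r'$ until one reaches it. After at most $N$ rotations no entry exceeds $\log r'$, and $\xi$ has moved by $o(1)$ in $L^1$.

Conjugation by $N$ independent rotations, with uniform coordinate planes and angles, preserves the law of $V^*BV$. With probability $e^{-O(N\log N)}$ these rotations follow the prescription above to within $N^{-3}$ in each angle. Since $\|B\|_{\rm op}=O(N)$, the error in each entry is then $O(1/N)$. Letting $r'\uparrow r$ proves (a).

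Part (c) is proved in the Appendix. ∎

*Comment.* The uniform measure on $|z|=e^\ell$ has finite rate for the data $(\sigma,\ell)$, and infinite rate for $(\sigma,\ell')$ with $\ell'>\ell$. So convergence of the determinant cannot simply be dropped from (H): if $N^{-1}\log|\det A|$ has two finite limit points, no LDP holds.

### B. The Feinberg–Zee model

Let $\mathcal V$ be a real polynomial of degree $d\ge1$ with positive leading coefficient. Let the real or complex matrix $X$ have density proportional to $\exp(-\frac{\beta N}2\operatorname{Tr}\mathcal V(X^*X))$. Its singular values have density proportional to
$$\prod_{i<i'}|s_i^2-s_{i'}^2|^\beta\prod_is_i^{\beta-1}e^{-\frac{\beta N}2\mathcal V(s_i^2)} . \tag{18}$$
By the standard theory of log-gases [6, 20], their empirical distribution satisfies the LDP with speed $\omega_N$ and good rate function
$$\mathcal W(\sigma)=\int\mathcal V(s^2)\,d\sigma-\iint\log|s^2-s'^2|\,d\sigma\,d\sigma-\text{const},\qquad\min\mathcal W=0 .$$
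Moreover, for large $M$ and $N$, $\mathbb P(N^{-1}\sum s_i^{2d}>M)\le e^{-c(M)\omega_N}$, where $c(M)\to\infty$ as $M\to\infty$.

**Theorem 7.** *In this model $L(X)$ satisfies the LDP in $\mathcal P_\beta$ with speed $\omega_N$. The good rate function is the lower semicontinuous envelope of*
$$\tilde I(\mu)=\inf_{\sigma,\ell}\{\mathcal W(\sigma)+I_{\sigma,\ell}(\mu)\},$$
*where the infimum is over $\int|\log s|\,d\sigma<\infty$ and $-\infty<\ell\le\int\log s\,d\sigma$.*

*Proof.* Given the singular values, $L(X)$ has the law considered in Theorem 1. That theorem holds along subsequences, since a subsequence satisfying (H) extends to a full sequence. Exponential tightness follows from the moment bound and Weyl's inequalities.

*Upper bound.* Restrict to $N^{-1}\sum s_i^{2d}\le M$, and fix $\epsilon\in(0,1)$. By Pólya's theorem, the set of real $u$ with $|\det(X+u)|\le(\epsilon/8)^N$ has length at most $\epsilon/2$. A shift $X\mapsto X+u$ with $u\in[0,\epsilon]$ translates $L(X)$ by $u$. By Hölder's inequality, it changes the density by a factor at most $e^{c_M\epsilon\omega_N}$.

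Averaging over $u$, we may therefore impose $|\det X|\ge(\epsilon/8)^N$. The price is twice that factor, an enlargement of the target set by $\epsilon$, and a larger moment bound.

The pairs $(\sigma_N,N^{-1}\log|\det X|)$ now range over a compact set, and every convergent sequence of them satisfies (H). The upper bound of Theorem 1 therefore holds, up to any given error, uniformly near each limit pair. A finite cover and the LDP for $\sigma_N$ bound the restricted probability of a closed set $E$ by $\exp(-\omega_N(\inf_E\tilde I-o(1)))$. Apply this to small closed balls, let their radius and $\epsilon$ tend to zero, and then let $M\to\infty$.

*Lower bound.* Fix $(\sigma,\ell)$ with $\mathcal W(\sigma)<\infty$. There are sets of ordered singular values, of probability at least $e^{-\omega_N(\mathcal W(\sigma)+o(1))}$, on which $\sigma_N\to\sigma$ uniformly and $N^{-1}\sum s_i^{2d}$ is bounded.

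Add $\epsilon_N$ to every $s_i$, where $\epsilon_N\to0$ so slowly that $N^{-1}\sum\log(s_i+\epsilon_N)\to m$ uniformly. Then multiply the smallest value by $e^{-N(m-\ell)}$. Both maps are injective, and neither decreases the Vandermonde factor in (18). The other factors and the Jacobian cost $e^{o(N^2)}$. Every sequence in the image sets satisfies (H) with data $(\sigma,\ell)$, so the lower bound of Theorem 1 holds uniformly on them.

This proves the lower bound with $\tilde I$. On open sets, $\tilde I$ and its envelope have the same infimum. ∎

## IV. SUMMARY

Under (H), the eigenvalues of a real or complex isotropic product behave at speed $N^2$ as a Coulomb gas whose log-moduli are weighted by the law of the diagonal of a Hermitian sum. Each factor adds its HCIZ free energy to the Hamiltonian, and the determinant limits how far the spectrum can contract. No LDP for the singular values of the product is needed.

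The rate function is explicit up to the HCIZ free energy, which is itself variational. Theorem 1 does not cover $|\det A_j|^{1/N}\to0$, and in particular excludes an atom of $\sigma_j$ at zero. The method relies on isotropy and does not treat general non-normal sums $A+UBU^*$.

## APPENDIX: THE CUBIC LAW

We prove Theorem 6(c). Since $\Psi$ does not depend on $\beta$, take $\beta=2$. By the identity after Lemma 5, we must estimate $\mathbb P(\max_aR_{aa}\le r)$. Put $M_1=r_+^2$, $M_2=\int s^4d\sigma$ and $\zeta=M_1-r^2$. We let $N\to\infty$, then $\zeta\to0$, and finally an auxiliary parameter $\gamma\to0$.

Let $P_n$ be the Schur complement of the leading $n\times n$ corner of $V^*A^*AV$. Then
$$R_{n+1,n+1}^2=(P_n)_{11},\qquad \operatorname{Tr}P_n-\operatorname{Tr}P_{n+1}=\frac{(P_n^2)_{11}}{(P_n)_{11}} . \tag{19}$$
Given the spectra of $P_0,\dots,P_n$, the matrix $P_n$ is unitarily invariant. Conditional probabilities below refer to this conditioning.

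Let $n_*=\lfloor2M_1\zeta N/v\rfloor$. By interlacing, for $n\le n_*$ the first two normalized moments of $P_n$ are $M_1$ and $M_2$ up to $O(\zeta)+o(1)$. Call the first one $p_n$.

Conditionally, $(P_n)_{11}$ has the law of $\sum\lambda_iE_i/\sum E_i$, with $\lambda_i$ the eigenvalues of $P_n$ and $E_i$ independent standard exponentials. The log-Laplace transform of $\sum(\lambda_i-r^2)E_i$ at $-u$ is $-\sum\log(1+u(\lambda_i-r^2))$. Expanding it for $u=O(\zeta)$, Chernoff's bound and exponential tilting give, uniformly,
$$\mathbb P\big((P_n)_{11}\le r^2\,\big|\,\cdot\,\big)=\exp\Big\{-N\Big[\frac{(p_n-r^2)_+^2}{2v}+O(\zeta^3)+o(1)\Big]\Big\}. \tag{20}$$

Call step $n<n_*$ bad if the ratio in (19) differs from $M_2/M_1$ by more than $\gamma$. For small $\zeta$, concentration on the sphere bounds the conditional probability of this by $e^{-c_\gamma N}$, with $c_\gamma$ independent of $\zeta$. The ratio is bounded. So if there are at most $\gamma\zeta N$ bad steps before $n$, then
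$$p_n-r^2=\zeta-\frac{v}{M_1}\frac nN+O(\gamma\zeta+\zeta^2)+o(1). \tag{21}$$

For the upper bound, more than $\gamma\zeta N$ bad steps occur with probability at most $2^Ne^{-c_\gamma\gamma\zeta N^2}$. This is negligible on the scale $\zeta^3N^2$. Otherwise we multiply the estimates (20), using (21).

For the lower bound, require that no step is bad. Since $c_\gamma\gg\zeta^2$, this does not affect (20). By (21), $p_{n_*}<r^2-\zeta/2$. Each remaining $R_{aa}^2$ is at most a diagonal entry of $P_{n_*}$, and all these entries are below $r^2$ with probability tending to one.

Both bounds give
$$\Psi(r)=\int_0^\infty\frac{(\zeta-tv/M_1)_+^2}{2v}\,dt+O(\gamma\zeta^3+\zeta^4)=\frac{M_1\zeta^3}{6v^2}+O(\gamma\zeta^3+\zeta^4).\qquad∎$$

## References

1. J. Grela, M. A. Nowak, W. Tarnowski, *Eikonal formulation of large dynamical random matrix models*, arXiv:2010.01690.
2. J. Feinberg, A. Zee, Nucl. Phys. B **501**, 643 (1997).
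3. U. Haagerup, F. Larsen, J. Funct. Anal. **176**, 331 (2000).
4. A. Guionnet, M. Krishnapur, O. Zeitouni, *The single ring theorem*, Ann. of Math. **174**, 1189 (2011).
5. M. Rudelson, R. Vershynin, J. Amer. Math. Soc. **27**, 293 (2014).
6. F. Hiai, D. Petz, *The Semicircle Law, Free Random Variables and Entropy* (AMS, 2000).
7. G. Ben Arous, O. Zeitouni, ESAIM Probab. Stat. **2**, 123 (1998).
8. D. Petz, J. Réffy, Probab. Theory Related Fields **133**, 175 (2005).
9. P. Bousseyroux, M. Potters, *Phase transitions in non-Hermitian spherical integrals*, arXiv:2609.20685.
10. M. Kieburg, H. Kösters, *Exact relation between singular value and eigenvalue statistics*, Random Matrices Theory Appl. **5**, 1650015 (2016).
11. J.-P. Dedieu, M. Shub, Astérisque **287**, 1 (2003).
12. D. Armentano, G. Chinta, S. Sahi, M. Shub, *Random and mean Lyapunov exponents for $GL_n(\mathbb R)$*, Ergodic Theory Dynam. Systems **44** (2024).
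13. J. J. Duistermaat, *On the similarity between the Iwasawa projection and the diagonal part*, Mém. Soc. Math. France **15**, 129 (1984).
14. A. Matytsin, Nucl. Phys. B **411**, 805 (1994).
15. A. Guionnet, O. Zeitouni, J. Funct. Anal. **188**, 461 (2002); addendum, **216**, 230 (2004).
16. S. Belinschi, A. Guionnet, J. Huang, *Large deviation principles via spherical integrals*, Probab. Math. Phys. **3**, 543 (2022); arXiv:2004.07117.
17. A. Guionnet, Comm. Math. Phys. **244**, 527 (2004).
18. Yu. A. Neretin, *Rayleigh triangles and non-matrix interpolation of matrix beta integrals*, Sb. Math. **194**, 515 (2003).
19. C. M. Newman, Comm. Math. Phys. **103**, 121 (1986).
20. G. W. Anderson, A. Guionnet, O. Zeitouni, *An Introduction to Random Matrices* (Cambridge, 2010).
21. F. D. Cunden, F. Mezzadri, P. Vivo, J. Stat. Phys. **164**, 1062 (2016).
22. A. Dembo, O. Zeitouni, *Large Deviations Techniques and Applications*, 2nd ed. (Springer, 1998).
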